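# A short proof that the support vector machine depends only on the metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hein, Bousquet and Schölkopf showed that the support vector machine (SVM) is the maximal margin classifier of the metric induced by its kernel, and that its optimization problem and its solution can be written in terms of distances alone. We give a short, self-contained proof. The classifier is constructed in the metric space itself, by shifting weight between two training points. One expansion of a square then shows that it is the unique optimum in every isometric embedding into a Hilbert space. No duality theorem, projection theorem, representer theorem or reproducing kernel Hilbert space is needed.

*Key words:* Classification, maximum margin, Hilbertian metric, conditionally positive definite kernel.

## 1 Introduction

A classifier can be given its knowledge of the data through a kernel or through a distance. A kernel leads to the SVM. A distance suggests placing the data isometrically in a Hilbert space and separating the classes there with maximal margin. Both procedures seem to involve an arbitrary choice, since one distance arises from many kernels and has many embeddings.

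The main theorem of Hein, Bousquet and Schölkopf [4, Theorem 5] says that these choices have no effect. The two procedures return the same classifier, a weighted sum of squared distances whose weights solve a quadratic program in the distances. This is the theorem we reprove. The capacity bounds of [4] are separate results and are not treated here.

The proof in [4] ends with a short cancellation, but it takes some preparation to get there. A reproducing kernel Hilbert space is built from a centered kernel. The margin problem is exchanged for the distance between two convex hulls by a quoted duality theorem for Banach spaces. An alignment argument recovers the normal vector, and a quoted description of the conditionally positive definite kernels makes the link to the SVM. The convex hull step can also be taken from Bennett and Bredensteiner [1] or Keerthi *et al.* [5]. For the SVM without offset, a recent self-contained account through the projection theorem and the Karush–Kuhn–Tucker conditions is given by Hanneke and Kontorovich [3, Appendix A].

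We proceed in the opposite direction. We first write down one function using only the distances, and then verify that it solves all the problems concerned. Since it is fixed before any kernel or embedding is chosen, independence of these choices is automatic.

The individual devices are known. That the SVM is insensitive to the terms which distinguish a kernel from $-\frac12d^2$ goes back to Schölkopf [9], and our Lemma 3 is the cancellation used in [4]. Shifting weight between two points is the basic step of the algorithm of Mitchell, Dem'yanov and Malozemov [7], and it underlies the optimality test of Keerthi *et al.* [6]. The closest argument we know is that of Bottou and Lin [2], who perturb two coefficients of the kernel dual and then check that the duality gap vanishes. Our contribution is to carry out such a verification on the distances, where it replaces the preparation described above.

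Section 2 fixes the setting, Section 3 contains the theorem and its proof, and Section 4 compares the proof with earlier ones. The soft margin case, which is not needed for the theorem, is treated in Appendix A.

## 2 The general setting

### 2.1 Kernels, metrics and embeddings

A semi-metric $d$ on a nonempty set $\mathcal X$ is *Hilbertian* if it has an *isometric embedding*, that is, a map $\Phi$ into a real Hilbert space $\mathcal H$ with $\|\Phi(x)-\Phi(z)\|=d(x,z)$. Distinct points may have distance zero.

A symmetric function $k:\mathcal X\times\mathcal X\to\mathbb R$ is *conditionally positive definite* (CPD) if $\sum_{i,j}a_ia_jk(z_i,z_j)\ge0$ for all finite families of points $z_i$ and reals $a_i$ with $\sum_i a_i=0$. This includes all positive definite kernels. We say that $k$ *induces* $d$ if

$$d^2(x,z)=k(x,x)+k(z,z)-2k(x,z). \tag{1}$$

Equivalently, $k(x,z)=-\frac12d^2(x,z)+u(x)+u(z)$ for some function $u$, necessarily $u(x)=\frac12k(x,x)$. This is the family of kernels that [4] attaches to $d$.

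The following classical fact, essentially due to Schoenberg [8], shows that kernels and embeddings describe the same class of spaces.

**Lemma 1** *Every CPD kernel induces a Hilbertian semi-metric. If $\Phi$ is an isometric embedding of $d$, then the positive definite kernel $\langle\Phi(x),\Phi(z)\rangle$ induces $d$.*

**Proof** On the finitely supported functions $a:\mathcal X\to\mathbb R$ with sum zero, the symmetric form $\sum_{x,z}a(x)a'(z)k(x,z)$ is positive semi-definite by assumption. Factor out its null space and complete. Fix $x_0$ and let $\Phi(x)$ be the class of $\delta_x-\delta_{x_0}$, where $\delta_x$ is the indicator of $\{x\}$. Then $\Phi(x)-\Phi(z)$ is the class of $\delta_x-\delta_z$, whose squared norm is the right side of (1). The second claim is the expansion of $\|\Phi(x)-\Phi(z)\|^2$. □

### 2.2 Three formulations

Fix points $x_1,\dots,x_n\in\mathcal X$ with labels $y_i\in\{-1,+1\}$, both labels occurring. Let

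$$\Delta=\Big\{\alpha\in\mathbb R^n:\ \alpha_i\ge0,\ \ \sum_iy_i\alpha_i=0,\ \ \sum_i\alpha_i=2\Big\}.$$

This nonempty compact set consists of the weightings that give each class total weight one.

*Given an embedding $\Phi$*, the maximal margin problem is

$$\min_{w\in\mathcal H,\ b\in\mathbb R}\|w\|\qquad\text{subject to}\quad y_i\big(\langle w,\Phi(x_i)\rangle+b\big)\ge1\quad\text{for all } i. \tag{2}$$

*Given a CPD kernel $k$*, the SVM, in the normalization of [4], is

$$\min_{\alpha\in\Delta}\ \sum_{i,j}y_iy_j\alpha_i\alpha_jk(x_i,x_j),\qquad F(x)=\sum_iy_i\alpha_ik(x_i,x)+b. \tag{3}$$

The offset puts the threshold midway between the weighted class means, so it is determined by $\sum_j\alpha_jF(x_j)=0$. The other customary forms of the SVM are covered in Remark 1.

*Given only $d$*, we define, whenever $\sum_iy_i\alpha_i=0$,

$$h_\alpha(x)=-\frac12\sum_iy_i\alpha_id^2(x_i,x),\qquad Q(\alpha)=\sum_jy_j\alpha_jh_\alpha(x_j)=-\frac12\sum_{i,j}y_iy_j\alpha_i\alpha_jd^2(x_i,x_j).$$

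The metric problem is to minimize $Q$ over $\Delta$. A minimizer exists by compactness. For any minimizer $\alpha$ we put

$$q=Q(\alpha),\qquad c=-\frac12\sum_j\alpha_jh_\alpha(x_j),\qquad f=h_\alpha+c. \tag{4}$$

## 3 Metric based maximal margin classifier and the SVM

The proof follows the diagram

$$(\mathcal X,d)\ \xrightarrow{\ \text{minimize } Q\ }\ f\ \xrightarrow{\ \text{any } k\text{, any }\Phi\ }\ \text{optimality of } f.$$

### 3.1 First step: the classifier in the metric space

**Lemma 2** *With the notation (4), $y_if(x_i)\ge q/2$ for all $i$, with equality whenever $\alpha_i>0$.*

**Proof** Let $i,j$ belong to the same class, with $\alpha_j>0$. Moving weight $t\in(0,\alpha_j]$ from $j$ to $i$ keeps us in $\Delta$ and changes $Q$ by

$$2t\,\big(y_ih_\alpha(x_i)-y_jh_\alpha(x_j)\big)+t^2d^2(x_i,x_j).$$

This is nonnegative for arbitrarily small $t$, so $y_if(x_i)\ge y_jf(x_j)$. Thus, within each class, every point of positive weight attains the minimum of $y_if(x_i)$. Call the two minima $m_+$ and $m_-$. Each class has weight one, so (4) gives

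$$m_++m_-=\sum_j\alpha_jy_jf(x_j)=q,\qquad m_+-m_-=\sum_j\alpha_jf(x_j)=0.$$

Hence $m_+=m_-=q/2$. □

### 3.2 Second step: from kernels to distances

**Lemma 3** *If $k$ induces $d$ and $\sum_iy_i\alpha_i=0$, then $\sum_iy_i\alpha_ik(x_i,\cdot)$ differs from $h_\alpha$ by a constant, and $\sum_{i,j}y_iy_j\alpha_i\alpha_jk(x_i,x_j)=Q(\alpha)$.*

**Proof** Solve (1) for $k(x_i,x)$ and sum with coefficients $y_i\alpha_i$. The term $k(x,x)$ drops out, leaving

$$\sum_iy_i\alpha_ik(x_i,x)=h_\alpha(x)+\frac12\sum_iy_i\alpha_ik(x_i,x_i).$$

Now put $x=x_j$ and sum with coefficients $y_j\alpha_j$. The constant drops out as well. □

### 3.3 Equivalence of the three formulations

**Theorem 1 (Hein, Bousquet and Schölkopf [4])** *Let $d$ be a Hilbertian semi-metric, let $\alpha$ be any minimizer of $Q$ over $\Delta$, and let $q$ and*

$$f(x)=-\frac12\sum_iy_i\alpha_id^2(x_i,x)+c$$

*be given by (4).*

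*(i) For every CPD kernel $k$ inducing $d$, the SVM problem (3) is the problem of minimizing $Q$ over $\Delta$, and the decision function belonging to $\alpha$ is $f$.*

*(ii) For every isometric embedding $\Phi$ of $d$ into a Hilbert space, problem (2) is feasible if and only if $q>0$. It then has exactly one solution $(w,b)$. Its margin is $1/\|w\|=\sqrt q/2$, and*

$$\langle w,\Phi(x)\rangle+b=\frac2q\,f(x)\qquad\text{for all }x\in\mathcal X.$$

*Thus, for separable data, the SVM and the maximal margin classifier both equal $\operatorname{sgn}f$, whichever kernel, embedding and minimizer are chosen.*

**Proof** (i) By Lemma 3 the objectives agree and $F-f$ is constant. The constant is zero because $\sum_j\alpha_jF(x_j)=0=\sum_j\alpha_jf(x_j)$.

(ii) Put $v=\sum_iy_i\alpha_i\Phi(x_i)$. Lemma 3, applied to the kernel $\langle\Phi(x),\Phi(z)\rangle$, gives

$$\|v\|^2=q,\qquad f=\langle v,\Phi(\cdot)\rangle+b_0\quad\text{for some }b_0\in\mathbb R.$$

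If $q>0$, the pair $(2v/q,\,2b_0/q)$ is therefore feasible by Lemma 2, and $\|2v/q\|^2=4/q$.

Conversely, let $(w,b)$ be feasible. Adding its constraints with weights $\alpha_i$ gives $\langle w,v\rangle\ge2$. Hence $v\neq0$, so $q>0$, and

$$\Big\|w-\frac2qv\Big\|^2=\|w\|^2-\frac4q\langle w,v\rangle+\frac4q\ \le\ \|w\|^2-\frac4q. \tag{5}$$

So the minimum of $\|w\|^2$ is $4/q$, and it is attained only at $w=2v/q$. Finally, by Lemma 2 each class contains a point whose constraint is tight at $(2v/q,\,2b_0/q)$. The offset can therefore be neither lowered nor raised. □

**Remark 1** The primal SVM for a positive definite kernel is (2) with a feature map of that kernel. Such a map is an isometric embedding of the induced semi-metric, so part (ii) applies.

The usual dual SVM maximizes $\sum_i\lambda_i-\frac12\sum_{i,j}y_iy_j\lambda_i\lambda_jk(x_i,x_j)$ over $\lambda\ge0$ with $\sum_iy_i\lambda_i=0$. Write $\lambda=s\beta$ with $s\ge0$ and $\beta\in\Delta$. By Lemma 3 the objective is $2s-\frac12s^2Q(\beta)$. If $q>0$, this is maximal exactly when $\beta$ minimizes $Q$ and $s=2/q$. The usual offset makes the decision function equal to $y_j$ at a support vector $x_j$. By Lemmas 2 and 3 the result is again $2f/q$.

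**Remark 2** Written out, the offset is $c=\frac14\sum_{i,j}y_i\alpha_i\alpha_jd^2(x_i,x_j)$. It involves no base point. This corrects the formula at the end of [4, Section 4.3], which does not enter the statement of the theorem.

## 4 Conclusion and perspectives

The equivalence rests on a weight shift, a cancellation and inequality (5). The table shows what has become of the ingredients of the original proof.

| In [4] | Here |
|---|---|
| Duality between margin and convex hull distance, quoted (Theorem 2) | The weight shift of Lemma 2 and a weighted sum of the constraints |
| Space of solutions (Lemmas 3 and 8) and alignment of the normal vector | Inequality (5) |
| Centered kernel and its reproducing kernel Hilbert space (Lemmas 6 and 7, Proposition 2) | Any embedding will do, and Lemma 1 supplies one |
| Description of CPD kernels, quoted (Proposition 4) | Equation (1) and Lemma 1 |

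A shorter route than that of [4] can also be assembled by combining [9] with the nearest point results of [1, 5] or with the optimality criterion of [2]. The gain over such a combination is more modest. We need no convex hulls, Lagrangian or slack variables, and no prior proof that (2) has a solution. The separability criterion, existence, uniqueness, the margin and the formula on all of $\mathcal X$ come out of one verification.

The proof also shows where Hilbert geometry enters. Lemma 2 uses neither the convexity of $Q$ nor the triangle inequality, so in an arbitrary metric space $f$ separates the sample as soon as $q>0$. The Hilbertian assumption serves only to identify $f$ as a hyperplane of maximal margin.

## A The soft margin case

For soft margins, [4] refers to the literature on reduced convex hulls. The method above gives the result directly. The argument is the optimality criterion of [2, 6], expressed in distances.

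Fix $C>0$ and an isometric embedding $\Phi$. For $g=\langle w,\Phi(\cdot)\rangle+b$ let

$$J(w,b)=\frac12\|w\|^2+C\sum_i\big(1-y_ig(x_i)\big)_+,\qquad s_+=\max(s,0).$$

**Proposition 1** *Let $\alpha$ minimize $\frac12Q(\alpha)-\sum_i\alpha_i$ over the compact set of $\alpha\in[0,C]^n$ with $\sum_iy_i\alpha_i=0$. The decision functions of the minimizers of $J$ are exactly the functions $h_\alpha+c$ for which $c$ minimizes $\sum_i\big(1-y_i(h_\alpha(x_i)+c)\big)_+$. In particular, they do not depend on $\Phi$.*

By Lemma 3, the problem defining $\alpha$ is the usual soft margin dual for every kernel inducing $d$.

**Proof** The variable $a_i=y_i\alpha_i$ ranges over the interval with endpoints $0$ and $y_iC$. Let $U$ be the set of indices for which $a_i$ is not the right endpoint, and $L$ the set for which it is not the left endpoint. Put $r_i=h_\alpha(x_i)-y_i$.

For distinct $i\in U$ and $j\in L$, raising $a_i$ and lowering $a_j$ by a small $t>0$ is admissible. It changes the objective by $t(r_i-r_j)+\frac12t^2d^2(x_i,x_j)$. Hence $r_i\ge r_j$ for all $i\in U$ and $j\in L$. We can therefore choose $c_0$ such that $f_0=h_\alpha+c_0$ satisfies $f_0(x_i)\ge y_i$ on $U$ and $f_0(x_i)\le y_i$ on $L$.

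It follows, for either label, that $y_if_0(x_i)<1$ forces $\alpha_i=C$ and that $y_if_0(x_i)>1$ forces $\alpha_i=0$. So the inequality

$$C\big(1-y_ig(x_i)\big)_+\ \ge\ \alpha_i\big(1-y_ig(x_i)\big),$$

which holds for every $g$, is an equality for $g=f_0$.

By Lemma 3, $f_0=\langle v,\Phi(\cdot)\rangle+b_0$ with $v=\sum_iy_i\alpha_i\Phi(x_i)$ and some $b_0$. Summing the inequalities gives

$$J(w,b)-J(v,b_0)\ \ge\ \frac12\|w\|^2-\frac12\|v\|^2-\langle w-v,v\rangle=\frac12\|w-v\|^2.$$

Thus $J$ attains its minimum, and every minimizer has $w=v$. The decision functions with $w=v$ are the functions $h_\alpha+c$. Among these, minimizing $J$ means minimizing the stated sum. □
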